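# A Short Proof of the Harmonic Bound for Greedy $k$-crashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A project is a directed acyclic network whose edges are jobs, and its duration is the length of a longest path. Jobs can be shortened at a price, and the $k$-crashing problem asks for the cheapest way to finish $k$ days earlier. Luo, Jin and Ye proved that buying the cheapest one-day reduction $k$ times costs at most $H_k=\frac11+\dots+\frac1k$ times the optimum. We give a short, self-contained proof for their setting: integer job lengths and nonnegative linear or convex costs. Its key step is a one-paragraph numbering argument that uses no cuts, flows or linear programming.

We also show that $H_k$ is the exact worst-case ratio for every $k$. Hence the algorithm has no constant approximation ratio, which answers a question of the same authors.

## 1 Introduction

When a project scheduled by the Critical Path Method has to meet an earlier deadline, some of its jobs must be expedited at extra cost. A natural rule is to gain one day at a time, always as cheaply as possible, and never to undo a decision. This rule is not optimal, but Luo, Jin and Ye [6] showed that for a reduction of $k$ days it is within a factor $H_k=\sum_{i=1}^k 1/i$ of optimal.

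The difficulty in their theorem is to show that saving $r$ days costs at least $r$ times as much as saving one. We prove this by numbering the days that a plan removes from the jobs. If the plan lets a job start $\delta$ days earlier, the days removed from that job get the numbers $\delta+1,\delta+2,\dots$. Every critical path then meets each of the numbers $1,\dots,r$, so each number alone saves a day.

The whole proof consists of Lemma 2 and the short deduction of Theorem 1 from it. Subsection 2.2 covers convex costs, whose verification [6] leaves to the reader. Subsection 2.3 is not needed for the upper bound and shows that $H_k$ cannot be improved. We do not treat the separate $k$-LIS problem studied in [6].

### 1.1 Description of the $k$-crashing problem

Each job $e$ is an edge of a directed acyclic graph. It normally takes $b_e$ days and can be shortened, in whole days, down to $a_e$ days, where $0\le a_e\le b_e$ are integers. The goal is to reduce the length of a longest path by $k$ at minimum total cost.

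In the *linear case*, each day removed from $e$ costs $c_e\ge0$. In the *convex case*, the $m$-th day removed from $e$ costs $c_e(m)$, where $0\le c_e(1)\le c_e(2)\le\cdots$. Costs are linear except in Subsection 2.2.

### 1.2 Related work

Fulkerson [2] and Kelley [4] solved the problem exactly through linear programming and minimum-cost flows. Phillips and Dessouky [7] gave a method based on repeated minimum cuts which, unlike the greedy algorithm, may lengthen a job again. See Hochbaum [3] for a modern account.

The only published proof of the harmonic bound that we know is that of [6]. It extracts successive minimum cuts from a sequence of critical graphs. It then shows that their costs are nondecreasing, by splitting two consecutive cuts into seven parts and recombining them. We keep the outer step of [6], which sums the bounds $\mathrm{cost}(\mathrm{OPT})/r$ as in greedy set cover [1], and replace everything else.

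The key inequality can also be deduced from classical theory. One route combines the convexity of the linear program's time–cost curve with total unimodularity (both are recalled in [3]). Another applies the max-flow min-cut theorem to the critical graph and decomposes the flow into paths. Each route is brief only after a substantial theorem has been quoted. The proof below needs just the fact that a prefix of a longest path is a longest path.

The closest earlier idea is Robacker's packing of disjoint $s$–$t$ cuts by distance levels [8] (see [9, Chapters 6–7]), and our numbering is an adaptation of it. We take as levels the differences between two earliest-start schedules, and we number the removed days directly. In this form there is no critical graph or auxiliary shortest-path problem to set up, and disjointness holds by definition.

For lower bounds, [6] gives an instance with $k=2$ and ratio $28/20$, and asks whether the ratio is bounded by a constant. We know of no earlier answer. Our example counts permutations, in the spirit of Lubell's proof of Sperner's theorem [5].

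## 2 The $k$-crashing problem

We use the terminology of [6].

- **Project.** A project $N$ is a directed acyclic graph with a unique source $s$, a unique sink $t$, and parameters $a_e,b_e,c_e$ on each edge. The length of $e$ is $b_e$.
- **Critical path.** A longest $s$–$t$ path is called *critical*. Its length is the *duration* $d(N)$.
- **Plan.** A plan $X$ is a multiset containing $x_e\le b_e-a_e$ copies of each edge $e$. Each copy stands for one removed day, and $\mathrm{cost}(X)=\sum_e c_ex_e$. We write $X+Y$ for the multiset sum.
- **Accelerated project.** $N(X)$ is $N$ with each $b_e$ replaced by $b_e-x_e$. The plan $X$ *saves* $d(N)-d(N(X))$ days.
- **$k$-crashing.** A plan is *$k$-crashing* if it saves exactly $k$ days.

Deleting one copy from a plan lowers its saving by $0$ or $1$. So a plan that saves at least $k$ days contains a $k$-crashing plan.

> **Algorithm 1 (greedy).** Start with $G=\varnothing$. For $i=1,\dots,k$, choose a cheapest $1$-crashing plan $A_i$ of $N(G)$ and replace $G$ by $G+A_i$. Output $G$.

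**Theorem 1** (Luo, Jin and Ye [6]). *Suppose that $N$ has a $k$-crashing plan, and let $\mathrm{OPT}$ be a cheapest one. However ties are broken, Algorithm 1 outputs a $k$-crashing plan $G$ with*
$$\mathrm{cost}(G)\le H_k\cdot\mathrm{cost}(\mathrm{OPT}).$$

We derive the theorem from the following lemma, which does not involve costs and is proved in Subsection 2.1.

**Lemma 2.** *In any project, a plan that saves at least $r$ days contains $r$ disjoint $1$-crashing plans, each with at most one copy of any edge.*

Here *disjoint* means that no copy is used twice.

*Proof of Theorem 1.* Let $Y=A_1+\dots+A_{i-1}$ be the plan before iteration $i$; it saves $i-1$ days. The multiset difference $X=\mathrm{OPT}\setminus Y$ is a plan of $N(Y)$. Since $Y+X\supseteq\mathrm{OPT}$, it saves at least $r=k-i+1$ days in $N(Y)$. By Lemma 2, $X$ contains $r$ disjoint $1$-crashing plans of $N(Y)$. So $A_i$ exists and costs no more than any of them, which gives
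$$(k-i+1)\,\mathrm{cost}(A_i)\le\mathrm{cost}(X)\le\mathrm{cost}(\mathrm{OPT}).$$
Divide by $k-i+1$ and sum over $i$. ∎

### 2.1 Proof of Lemma 2

Let $X$ save at least $r$ days in $N$. Let $p(v)$ and $q(v)$ be the lengths of longest $s$–$v$ paths in $N$ and in $N(X)$, respectively. Put $\delta(v)=p(v)-q(v)$, so that $\delta(s)=0$ and $\delta(t)\ge r$. For each edge $e=(u,v)$, number its copies in $X$ by
$$\delta(u)+1,\ \delta(u)+2,\ \dots,\ \delta(u)+x_e .$$
Let $B_j$ consist of the copies numbered $j$. The sets $B_1,\dots,B_r$ are disjoint, and each has at most one copy of any edge.

Fix $j\in\{1,\dots,r\}$ and a critical path of $N$. As $\delta(s)<j\le\delta(t)$, the path has an edge $e=(u,v)$ with $\delta(u)<j\le\delta(v)$. Prefixes of a longest path are longest paths, so $p(v)=p(u)+b_e$. Also $q(v)\ge q(u)+b_e-x_e$. Subtracting, we obtain
$$\delta(u)<j\le\delta(v)\le\delta(u)+x_e ,$$
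so some copy of $e$ is numbered $j$. Thus $B_j$ shortens every critical path. All other $s$–$t$ paths already have length at most $d(N)-1$. Hence $B_j$ saves at least one day, and so contains a $1$-crashing plan. ∎

This completes the proof of Theorem 1.

### 2.2 The convex case

Theorem 1 also holds for convex costs, where each iteration minimizes the additional cost and $\mathrm{cost}(A_i)$ denotes that additional cost. Only the displayed inequality in its proof needs another look.

Let $y_e$ be the multiplicity of $e$ in $Y$. Each of the $r$ plans from Lemma 2 removes at most one day from $e$, and in $N(Y)$ that day costs $c_e(y_e+1)$. At most $x_e$ of the plans use $e$. Therefore
$$r\cdot\mathrm{cost}(A_i)\le\sum_e x_e\,c_e(y_e+1)\le\sum_e\sum_{m=y_e+1}^{y_e+x_e}c_e(m)\le\mathrm{cost}(\mathrm{OPT}).$$
The last step holds because $\mathrm{OPT}$ has exactly $y_e+x_e$ copies of $e$ whenever $x_e>0$.

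### 2.3 Examples where Algorithm 1 has ratio $H_k$

**Theorem 3.** *For every $k\ge1$ there is a project with $2\cdot k!+2$ vertices and all $c_e=1$ on which some execution of Algorithm 1 has $\mathrm{cost}(G)=H_k\cdot\mathrm{cost}(\mathrm{OPT})>0$. After a small change of the costs, every execution has a ratio as close to $H_k$ as desired.*

*Proof.* Write permutations of $\{1,\dots,k\}$ as lists, and let $z(\pi)$ be the position of the entry $1$ in $\pi$. The vertices are $s$, $t$, and a pair $u_\pi,v_\pi$ for each permutation $\pi$. There are three kinds of edges.

- The edges $(s,u_\pi)$ and $(v_\pi,t)$ have lengths $z(\pi)$ and $k-z(\pi)$, and cannot be shortened.
- The edge $(u_\pi,v_\pi)$ has length $1$ and *type* $1$.
- Suppose that an entry $m$ lies to the right of $1$ in $\pi$, and all entries between them exceed $m$. Let $\sigma$ arise from $\pi$ by exchanging $1$ and $m$. Then $(v_\pi,u_\sigma)$ is an edge, called a *link*, of length $z(\sigma)-z(\pi)$ and *type* $m$.

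Every edge with a type can be shortened by one day, at cost $1$. Links increase $z$, so the graph is acyclic. For $0\le r\le k$, let $N_r$ be the project in which exactly the edges of type greater than $r$ have been shortened. The input is $N=N_k$.

*Path lengths.* The $z$-terms along an $s$–$t$ path telescope to $k$. So a path with $\ell$ links, and hence $\ell+1$ edges of type $1$, has length $k+\ell+1$ in $N$. Its links have distinct types, because an entry that has been exchanged with $1$ stays to the left of $1$ from then on.

For $r\ge1$, the length of the path in $N_r$ is $k+1$ plus its number of links of types $2,\dots,r$. This is at most $k+r$. In $N_0$ its length is $k-\ell$, so $d(N_0)=k$.

*Disjoint critical paths.* Fix $r\ge1$. Put two permutations in the same class if they agree in the positions of all entries greater than $r$ and in the left-to-right order of $2,\dots,r$. Each class has $r$ members, one for each place of $1$ among the entries $1,\dots,r$. So there are $k!/r$ classes.

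Order a class by $z$. Each member turns into the next by exchanging $1$ with the nearest entry to its right that is at most $r$, and this exchange is a link. Thus the class gives an $s$–$t$ path with one link of each type $2,\dots,r$. These $k!/r$ paths are edge-disjoint and have length $k+r$ in $N_r$. Hence $d(N_r)=k+r$, and every $1$-crashing plan of $N_r$ has at least $k!/r$ edges.

*The greedy execution.* There are exactly $k!/r$ edges of type $r$. This is clear for $r=1$. For $r\ge2$, a link of type $r$ leaves $v_\pi$ precisely when $r$ directly follows $1$ among the entries $1,\dots,r$ of $\pi$, which happens for one member of each class.

Shortening all edges of type $r$ turns $N_r$ into $N_{r-1}$, so these edges form a cheapest $1$-crashing plan of $N_r$. Algorithm 1 may therefore pass through $N_k,N_{k-1},\dots,N_0$ and pay $\sum_{r=1}^k k!/r=k!\,H_k$.

On the other hand, shortening only the $k!$ edges of type $1$ gives every $s$–$t$ path length $k=d(N)-k$. So $\mathrm{cost}(\mathrm{OPT})\le k!$, and equality holds by Theorem 1.

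*Removing ties.* Let edges of type $m$ cost $1-m\varepsilon$, where $0<\varepsilon<1/k$. Among the edges of $N_r$ that can still be shortened, those of type $r$ are now strictly the cheapest. A $1$-crashing plan still needs at least $k!/r$ edges, so the execution above is the only one. Its cost is $k!\,(H_k-k\varepsilon)$, while $\mathrm{cost}(\mathrm{OPT})\le k!$. The ratio is thus at least $H_k-k\varepsilon$. ∎

## 3 Summary & future work

The harmonic bound of Luo, Jin and Ye follows from one observation: numbering the removed days by how much earlier each job can start exhibits $r$ disjoint one-day plans inside any $r$-day plan. The bound is the exact worst-case ratio, so no constant ratio holds for Algorithm 1.

The networks in Theorem 3 have more than $k!$ vertices. We leave open whether the ratio $H_k$ can be attained by networks of size polynomial in $k$.
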